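# How Often Must a Near-Bayesian Agent Update Its Policy?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Myopic algorithms for Bayesian Reinforcement Learning, such as Probably Optimistic Transition (POT), come with bounds of order $\epsilon^{-2}$ on their mistakes: the time steps at which they fall more than $\epsilon$ below a Bayesian benchmark. We show that the number $c$ of policy updates governs how far such bounds can be improved. We consider finite discounted MDPs with independent Dirichlet priors, and ignore factors polynomial in the numbers of states and actions, the effective horizon and $\ln(1/\epsilon)$. For every $c\le\epsilon^{-1/2}$, the optimal worst-case number of mistakes is $(c\epsilon)^{-2}$. If beliefs are frozen at counts of order $1/\epsilon$, as in the analysis of POT, and are then treated as exact, it is $\epsilon^{-3/2}/c$. The lower bounds hold regardless of computing power, and a polynomial-time algorithm attains them. Without freezing, we also show that $\epsilon^{-2/3}$ updates are necessary and, given unlimited computation, sufficient to make no mistakes at all.

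## Categories and Subject Descriptors

I.2.6 [Artificial Intelligence]: Learning

## General Terms

Algorithms, Theory

## Keywords

Bayesian Reinforcement Learning, Sample Complexity, Switching Cost, Lower Bounds

## 1. INTRODUCTION

An agent in Reinforcement Learning (RL) must balance learning about its environment against collecting rewards. Bayesian RL turns this balance into a planning problem over beliefs, which is generally too large to solve. Myopic algorithms instead solve an ordinary Markov Decision Process (MDP) with an optimistic bias. They are judged by their sample complexity: the number of *mistakes*, or time steps at which they fall more than $\epsilon$ below a Bayesian benchmark. The bounds for BEB [1], BOLT [2] and POT [3] are all of order $\epsilon^{-2}$.

The analysis of POT by Kawaguchi and Araya-López [3] involves two further quantities. One is the number $c$ of value function updates, for which they quote the bound $|S||A|$ from Sorg et al. [4]. The other is a count $m$, of order $1/\epsilon$, at which the belief about a state-action pair is frozen. Both appear there as technical devices. One might expect $c$ in particular to matter little, because in regret minimization a doubly logarithmic number of updates already gives the optimal rate [5].

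In this paper, we show that these two quantities determine how far the sample complexity can be improved. With $|S||A|$ updates, no agent can bring the exponent of $1/\epsilon$ below $3/2$ under the freezing rule of [3], or below $2$ without it. These two bounds hold for every fixed discount factor, and also against the weaker benchmark used in [3]. They are the endpoints of the trade-off in Table 1.

**Table 1. Optimal worst-case number of mistakes under independent Dirichlet priors, at a small constant failure probability. Factors polynomial in $|S|$, $|A|$, $1/(1-\gamma)$ and $\ln(1/\epsilon)$ are omitted in every column. Frozen beliefs are treated as exact.**

| Policy updates | No freezing | Freezing at $m\approx1/\epsilon$ |
|---|---|---|
| $1$ | $\epsilon^{-2}$ | $\epsilon^{-3/2}$ |
| $c\le\epsilon^{-1/2}$ | $(c\epsilon)^{-2}$ | $\epsilon^{-3/2}/c$ |
| $\epsilon^{-2/3}$ | $0$, and fewer updates do not suffice | not treated |

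We first define the setting and review earlier work. Then, we present a polynomial-time algorithm that attains the first two rows, and an inefficient agent that attains the last. Finally, we construct a family of MDPs that gives all the lower bounds.

## 2. BACKGROUND

An MDP has a finite state set $S$, at most $|A|$ actions in each state, a transition function $P$, known rewards $R(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $z=(s,a)$. We call the next-state distribution $P(z)$ a *row*, and $\|\cdot\|$ denotes total variation distance.

For a policy $\psi$, possibly history-dependent, and a function $f$ of state-action pairs, let

$$J_P^\psi[f](s)=E\Big[\sum_{j\ge0}\gamma^jf(z_j)\;\Big|\;s_0=s,\psi,P\Big].$$

This is linear and monotone in $f$. Throughout, $0<\epsilon\le1/2$, and $O^*$ hides factors polynomial in $|S|$, $|A|$, $H$ and $\ln(1/\epsilon)$. These factors do not depend on the prior, $c$ or $m$.

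### 2.1 Bayesian Reinforcement Learning

A belief $b$ assigns independent Dirichlet distributions to the rows. Row $z$ has parameters $\alpha(z,s')\ge0$, count $n(z)=\sum_{s'}\alpha(z,s')>0$ and mean $P_b(z)$. We allow known rows, for which $n(z)=\infty$.

Fix a cap $m\in[1,\infty]$, and call $z$ *open* if $n(z)<m$. A transition from an open pair $z$ to $s'$ adds one to $\alpha(z,s')$. Other transitions leave the belief unchanged. With $b'$ denoting the next belief, the Bayes-optimal values satisfy

$$Q^*(s,a,b)=R(s,a)+\gamma\sum_{s'}P_b(s'|s,a)V^*(s',b'),\qquad V^*(s,b)=\max_aQ^*(s,a,b).\tag{1}$$

We abbreviate $P_t=P_{b_t}$ and $J_t=J_{P_t}$. All probabilities refer to the *belief process*, in which $s_{t+1}$ is drawn from $P_t(z_t)$. For $m=\infty$, this is the same as acting in a true MDP drawn from the prior. For finite $m$, it is a convention that treats frozen rows as exact. We write $V_b^\psi[f](s)$ for the expected discounted sum of $f$ when $\psi$ runs in the belief process from $(s,b)$.

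At time $t$, an agent sees $s_t$, selects a stationary and possibly randomized policy $\pi_t$, and draws its action from $\pi_t$. The selection may depend arbitrarily on the history and on private randomness. An *update* is a time with $\pi_t\ne\pi_{t-1}$. An agent that is greedy with respect to a stored action-value function makes an update only when that function changes. Hence, our lower bounds also apply to value function updates.

Let $E_t$ denote expectation given everything up to the choice of $\pi_t$. The *loss* at time $t$ is

$$L_t=V^*(s_t,b_t)-E_t\sum_{j\ge0}\gamma^jR(z_{t+j}),$$

and a *mistake* is a time with $L_t>\epsilon$. Telescoping equation (1) gives

$$L_t=E_t\sum_{j\ge0}\gamma^jg_{t+j},\qquad g_t=V^*(s_t,b_t)-Q^*(s_t,a_t,b_t)\ge0.\tag{2}$$

### 2.2 Myopic Approach with Few Updates

BEB [1] adds a reward bonus of order $1/n(z)$ to the mean MDP, and BOLT [2] adds artificial observations. POT [3] adapts the number $\theta$ of artificial observations to the belief. Its stated sample complexity is $\tilde O(|S||A|\theta^2H^2/\epsilon^2)$, with the cap $m=4\theta^2H/\epsilon$. Its benchmark, the Probably Upper Bounded (PUB) value, is obtained from equation (1) by omitting improbable belief updates. The algorithm of Sorg et al. [4] replans only when a pair becomes known, but its benchmark is the optimal policy of the true MDP.

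The cost of updates has mainly been studied for regret. In episodic MDPs, regret $\tilde O(\sqrt T)$ is attainable with a number of updates proportional to $\log T$ [6], and $\log\log T$ is the optimal order [5]. Polynomial trade-offs arise when an adversary chooses the losses [7]. Nguyen [8] bounds the revisions needed to track a Bayes predictive action, obtaining counts polylogarithmic in time. We know of no earlier trade-off between updates and near-Bayesian mistakes.

We borrow several tools: the simulation lemma [9], its Bayesian form [1], a bonus of order $1/\sqrt n$ [10], and phases determined by the growth of counts [11]. Our count of updates uses the be-the-leader argument [12], and is close in spirit to the count of leader changes among random walks in [13].

## 3. ALGORITHM: LAZY OPTIMISTIC PLANNING

The idea is to tolerate an outdated policy to the extent that it visits uncertain pairs. Such a policy cannot remain costly for long, because following it reduces the uncertainty.

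Let $q_t(z)=1/(n_t(z)+1)$ if $z$ is open, and $q_t(z)=0$ otherwise. Let $\kappa$ be the largest power of two not exceeding $\epsilon/(30H^5)$. We measure uncertainty by

$$h_t(z)=\text{the least power of two that is at least }\max\{\kappa,\sqrt{q_t(z)}\}.$$

Thus $h_t$ is nonincreasing in $t$, lies in $[\kappa,1]$, and satisfies $q_t\le h_t^2$.

Time is divided into *phases*, the first of which begins at time 0. Put $Z=|S|\sqrt{|A|}$. If a phase begins at $\tau$, the next begins at the first $t>\tau$ such that

$$h_t\ne h_\tau\qquad\text{or}\qquad\|P_t(z)-P_\tau(z)\|>Zh_\tau(z)\ \text{ for some }z.\tag{3}$$

Within a phase, we drop the subscript of $h$. Given a parameter $c\ge1$, define three reward functions

$$f_i=R+H^2h^2+\frac ich,\qquad i=0,1,2.$$

They take values in $[0,B]$, where $B=4H^2$. A time $t$ that does not begin a phase is an *alarm* if, for some state $s$ and deterministic stationary policy $\pi'$,

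$$J_t^{\pi'}[f_0](s)>J_t^{\pi_{t-1}}[f_2](s).\tag{4}$$

**Lazy Optimistic Planning (LOP).** At the beginning of each phase and at each alarm, let $\pi_t$ be a deterministic stationary policy that is optimal at all states in the MDP with transitions $P_t$ and rewards $f_1$. At all other times, keep the previous policy.

Each step takes polynomial time. Note that testing (4) requires solving an MDP, so LOP saves changes of policy rather than planning time.

### 3.1 Theoretical Properties of the Algorithm

We begin with two lemmas that do not depend on the agent.

**Lemma 1** (Simulation). *Let $0\le f\le C$. For every policy $\psi$ and at every state,*

*(a)* $\big|J^\psi_{P'}[f]-J^\psi_P[f]\big|\le CH\,J_P^\psi\big[\,\|P'(\cdot)-P(\cdot)\|\,\big]$;

*(b)* $\big|V^\psi_{b_t}[f]-J^\psi_t[f]\big|\le CH^2\min\big\{J_t^\psi[q_t],\,V_{b_t}^\psi[q_t]\big\}$.

*Proof.* Couple the two processes maximally until their first different transition. If this occurs at step $j$, the returns differ by at most $\gamma^jCH$. Its probability is at most the expected distance between the two next-state distributions at step $j$, where the expectation may be taken in either process. This proves (a).

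In (b), that distance is at most $N_jq_t(z_j)$, where $N_j$ is the number of earlier visits to $z_j$ on this trajectory. Now use

$$\sum_j\gamma^jN_jq_t(z_j)\le\sum_iq_t(z_i)\sum_{j>i}\gamma^j\le H\sum_i\gamma^iq_t(z_i).\qquad\square$$

Let $\hat h_t=h_t(z_t)$ if this exceeds $\kappa$, and $\hat h_t=0$ otherwise. Put $\lambda=1+2HZ$.

**Lemma 2** (Phases). *The following hold for every agent.*

*(a) For all $\tau$ and $z$, $\sum_{t\ge\tau:\,z_t=z}q_t(z)^2\le2h_\tau(z)^2$. Also, $\sum_t\hat h_t^2=O^*(1)$ and $\sum_t\hat h_t=O^*(\sqrt m)$.*

*(b) Given the history at any stopping time, the expected number of later phases is $O^*(1)$.*

*(c) If $t$ and $t'$ are in the same phase, then $J_{t'}^\psi[h]\le\lambda J_t^\psi[h]$ for every $\psi$.*

*Proof.* (a) The first sum is zero unless $z$ is open at $\tau$. In that case it is at most $\sum_{i\ge1}(n_\tau(z)+i)^{-2}\le2q_\tau(z)$. At the $i$th visit to a pair, $q_t(z_t)\le1/i$. If $\hat h_t>0$ at this visit, then $i\le\min\{\kappa^{-2},m+1\}$ and $\hat h_t\le2/\sqrt i$. Summing over visits and pairs gives the other two bounds.

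(b) Each row $P_t(z)$ is a martingale. At a visit to $z$, it changes by

$$\xi_t=q_t(z)\big(e_{s_{t+1}}-P_t(z)\big),\tag{5}$$

where $e_s$ is a unit vector. The conditional mean of $\|\xi_t\|_2^2$ is at most $q_t(z)^2$, and $\|\cdot\|^2\le\frac{|S|}4\|\cdot\|_2^2$. By (a), Doob's inequality and a union bound, the second condition in (3) is ever met with conditional probability at most $|S|^2|A|/(2Z^2)=1/2$.

A phase in which that condition is not met either lasts forever or ends with a change of $h$. There are at most $1+|S||A|\log_2(1/\kappa)$ such phases. The expected number of later phases is at most twice this number.

(c) Apply Lemma 1(a) with $\|P_{t'}(z)-P_t(z)\|\le2Zh(z)$. □

#### 3.1.1 Number of Updates

Each alarm reveals an improvement proportional to the uncertainty of the two policies compared. Among policies of a given uncertainty, the total improvement available in a phase is of the order of that uncertainty.

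**Lemma 3.** *Given the history at any stopping time $t_0$, the expected number of later alarms in the current phase is $O^*(c)$.*

*Proof.* Let the phase be $[\tau,\tau')$. For a state $s$ and a power of two $\sigma\in[\kappa,2H]$, let $\Pi(s,\sigma)$ be the set of deterministic stationary policies with $J_\tau^\pi[h](s)\le\sigma$. Write $F_t^\pi=J_t^\pi[f_1](s)$, using the rewards of this phase.

At an alarm, take $s$ and $\pi'$ from (4), and put $\pi=\pi_{t-1}$. Charge the alarm to $(s,\sigma)$, where $\sigma$ is the least power of two for which $\Pi(s,\sigma)$ contains both policies. Rearranging (4) and using Lemma 2(c),

$$F_t^{\pi'}-F_t^\pi>\frac{J_t^{\pi'}[h](s)+J_t^\pi[h](s)}c\ge\frac\sigma{2\lambda c}.\tag{6}$$

There are $O^*(1)$ pairs $(s,\sigma)$, so it suffices to treat one of them, with $\Pi=\Pi(s,\sigma)$ nonempty.

Define an auxiliary policy $\nu_t\in\Pi$. At $\tau$ and at every alarm, let $\nu_t$ maximize $F_t^\pi$ over $\Pi$, choosing $\nu_t=\pi_t$ whenever $\pi_t\in\Pi$. At other times, let $\nu_t=\nu_{t-1}$. The gain $F_t^{\nu_t}-F_t^{\nu_{t-1}}$ is always nonnegative. At an alarm charged to $(s,\sigma)$ we have $\nu_{t-1}=\pi_{t-1}$, so by (6) the gain exceeds $\sigma/(2\lambda c)$. It remains to show that the expected total gain is $O^*(\sigma)$.

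For $t_0\le t<\tau'$,

$$\sum_{i=t_0+1}^t\big(F_i^{\nu_i}-F_i^{\nu_{i-1}}\big)=\big(F_t^{\nu_t}-F_{t_0}^{\nu_{t_0}}\big)-\sum_{i=t_0}^{t-1}\big(F_{i+1}^{\nu_i}-F_i^{\nu_i}\big).\tag{7}$$

By Lemma 1(a), every $F_t^\pi$ with $\pi\in\Pi$ stays within $\omega=BHZ\sigma$ of $F_\tau^\pi$ during the phase. Since $\nu_t$ was a maximizer at some time in the phase, $F_t^{\nu_t}-\max_{\pi\in\Pi}F_\tau^\pi\in[-3\omega,\omega]$. Thus, the first term on the right of (7) is at most $4\omega$.

For the last sum, step $i$ changes only the row $z_i$, by the vector $\xi_i$ in (5). Let $Y=J_i^{\nu_i}[f_1]$ and $Y'=J_{i+1}^{\nu_i}[f_1]$, viewed as vectors over states, and put $\bar q_i=q_i(z_i)$. Let $d_i=J_i^{\nu_i}[\mathbf 1_{z_i}](s)$, which is at most $\lambda\sigma/h(z_i)$ by Lemma 2(c). Subtracting the two Bellman equations gives

$$F_{i+1}^{\nu_i}-F_i^{\nu_i}=\gamma d_i\,\xi_i\cdot Y+\gamma d_i\,\xi_i\cdot(Y'-Y).$$

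The first term is a martingale difference of absolute value at most $BHd_i\bar q_i$. Lemma 1(a) gives $\|Y'-Y\|_\infty\le BH^2\bar q_i$, so the second has absolute value at most $2BH^2d_i\bar q_i^2$. Summing over the phase with Lemma 2(a),

$$\sum_id_i^2\bar q_i^2\le2|S||A|\lambda^2\sigma^2,\qquad\sum_id_i\bar q_i^2\le2|S||A|\lambda\sigma.$$

Doob's $L^2$ inequality, applied to the martingale stopped at $\tau'$, now shows that the supremum of (7) over $t<\tau'$ has conditional expectation $O^*(\sigma)$. □

#### 3.1.2 Sample Complexity

**Theorem 1.** *Let $c\ge1$, $m\in[1,\infty]$ and $\delta\in(0,1)$. For every independent Dirichlet prior, with probability at least $1-\delta$ in the belief process, LOP makes $O^*(c\ln\frac2\delta)$ updates and*

$$O^*\left(\Big(\frac1\epsilon+\min\Big\{\frac1{c^2\epsilon^2},\frac{\sqrt m}{c\,\epsilon}\Big\}\Big)\ln\frac2\delta\right)$$

*mistakes over its entire lifetime.*

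*Proof.* Lemmas 2(b) and 3 bound the expected number of phases and alarms by $O^*(c)$.

Let $U_t=J_t^{\pi_t}[f_2]$. At all times and states,

$$V^*(s,b_t)\le\max_\pi J_t^\pi[f_0](s)\le U_t(s).$$

The first inequality follows from Lemma 1(b). The second holds either because (4) fails, or because $\pi_t$ has just been made optimal for $f_1$.

Next, $U_t\le U_{t+1}+D_t$ at every state, where

$$D_t=BH^2h_t(z_t)^2+I_t,\qquad I_t=\frac Hc\mathbf 1[t+1\text{ is an alarm}]+BH\,\mathbf 1[t+1\text{ begins a phase}].$$

This is trivial when a phase begins, since $0\le U\le BH$. Otherwise, Lemma 1(a) bounds the effect of the changed row by $BH^2h_t(z_t)^2$. At an alarm, the change of policy costs at most $H/c$, because

$$J_{t+1}^{\pi_t}[f_2]\le J_{t+1}^{\pi_t}[f_1]+H/c\le J_{t+1}^{\pi_{t+1}}[f_1]+H/c\le U_{t+1}+H/c.$$

Telescoping the identity $U_t(s_t)=f_2(z_t)+\gamma E_tU_t(s_{t+1})$ therefore gives

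$$L_t\le E_t\sum_{i\ge t}\gamma^{i-t}\Big(5H^4h_i(z_i)^2+\frac2ch_i(z_i)+I_i\Big).$$

At steps with $h_i(z_i)=\kappa$, the first two terms contribute at most $7H^5\kappa\le\epsilon/4$ in total. At the other steps, we may use $2\hat h_i/c\le\epsilon/(4H)+4H\hat h_i^2/(c^2\epsilon)$. Hence,

$$L_t\le\frac\epsilon2+E_t\sum_{i\ge t}\gamma^{i-t}K_i,\qquad K_i=5H^4\hat h_i^2+\min\Big\{\frac{4H\hat h_i^2}{c^2\epsilon},\frac{2\hat h_i}c\Big\}+I_i.$$

At a mistake, the conditional expectation exceeds $\epsilon/2$. Summing over $t$, the expected number of mistakes is at most $(2H/\epsilon)E\sum_iK_i$. By Lemmas 2 and 3,

$$E\sum_iK_i=O^*\Big(1+\min\Big\{\frac1{c^2\epsilon},\frac{\sqrt m}c\Big\}\Big).$$

Both expectation bounds also hold for the future of any stopping time, conditionally on its past. If such a bound is $N_0$, each further $\lceil2N_0\rceil$ events occur with conditional probability at most $1/2$. Repeating this $\lceil\log_2(2/\delta)\rceil$ times for each of the two counts completes the proof. □

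With the cap of [3] and $c=1$, the dependence on accuracy is $\epsilon^{-3/2}$ instead of $\epsilon^{-2}$. We have not optimized the hidden factors, and claim no improvement in $|S|$, $|A|$ or $H$.

### 3.2 Avoiding All Mistakes

A Bayes-optimal agent makes no mistakes, but may change its policy very often. The next result bounds how many changes are needed. Its agent uses $Q^*$, so it is not claimed to be efficient.

**Theorem 2.** *Let $m=\infty$. For every independent Dirichlet prior, there is an agent that makes no mistakes and $O^*(\epsilon^{-2/3})$ updates in expectation.*

*Proof.* Put $\zeta=\epsilon^{1/3}$ and $T=\lceil H\ln(4H/\zeta^2)\rceil$. The agent stores a deterministic stationary policy $\mu$, initially arbitrary. It follows $\mu$ as long as

$$Q^*(s_t,\mu(s_t),b_t)\ge V^*(s_t,b_t)-\epsilon/H.$$

When this fails, it starts a *burst*. It takes a deterministic Bayes-optimal policy $\psi_t$ from $(s_t,b_t)$, regarded as a fixed function of the subsequent history. It sets $\mu(s_t)$ to the first action of $\psi_t$, follows $\psi_t$ for $T$ steps, and then returns to the test above.

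Every gap $g_t$ is at most $\epsilon/H$, so there are no mistakes by (2). A burst costs at most $T+1$ updates. Call it *informative* if $V_{b_t}^{\psi_t}[h_t^2](s_t)>\zeta^2$, and *quiet* otherwise.

*Informative bursts.* If a pair $z$ is first visited in the burst at time $t+j$, then $h_t(z)=h_{t+j}(z)$. All visits to it contribute at most $H\gamma^j(\kappa^2+\hat h_{t+j}^2)$ to the discounted sum of $h_t^2$. Therefore,

$$\zeta^2<H\gamma^T+H^2\kappa^2+H\,E_t\sum_{j<T}\hat h_{t+j}^2.$$

The first two terms on the right are each at most $\zeta^2/4$. Since bursts are disjoint, Lemma 2(a) bounds the expected number of informative bursts by $O^*(\zeta^{-2})$.

*Quiet bursts.* For a quiet burst, Lemma 1(b) gives $J_t^{\psi_t}[h^2](s_t)\le2H^2\zeta^2$. The Cauchy–Schwarz inequality then gives $J_t^{\psi_t}[h](s_t)\le2H^2\zeta$.

Fix a phase and a state $s$, and let $t_1<t_2<\cdots$ be the times in this phase at which quiet bursts start at $s$. All values below are taken at $s$. By Lemma 2(c), every $\psi_{t_j}$ belongs to

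$$\Psi=\{\psi:J_{t_1}^\psi[h]\le2\lambda H^2\zeta\}.$$

Let $P$ be the true transition function, and let $Z'=\max_z\|P(z)-P_{t_1}(z)\|/h(z)$. The coordinate variances of a Dirichlet row sum to at most $q_{t_1}(z)$, so $E_{t_1}Z'\le(E_{t_1}Z'^2)^{1/2}\le Z$. By Lemma 1(a),

$$\big|J_P^\psi[R]-J_{t_1}^\psi[R]\big|\le\omega':=2\lambda H^3\zeta Z'\qquad\text{for all }\psi\in\Psi.$$

Put $J^*=\sup_{\psi\in\Psi}J_{t_1}^\psi[R]$. Every policy in $\Psi$ has true value at most $J^*+\omega'$. Since $\psi_{t_1}$ is Bayes-optimal, $E_{t_1}J_P^{\psi_{t_1}}[R]\ge J^*-E_{t_1}\omega'$.

We have $V_{b_t}^\psi[R]=E_tJ_P^\psi[R]$. Conditioning at each $t_j$ and telescoping the true values thus shows, for every $i$, that

$$E_{t_1}\sum_{2\le j\le i}\Big(V_{b_{t_j}}^{\psi_{t_j}}[R]-V_{b_{t_j}}^{\psi_{t_{j-1}}}[R]\Big)\le2E_{t_1}\omega'=O^*(\zeta),$$

where the sum includes only bursts that occur.

Every summand is nonnegative. If no informative burst started at $s$ between $t_{j-1}$ and $t_j$, then $\mu(s)$ is still the first action of $\psi_{t_{j-1}}$ when it fails the test at $t_j$. In that case, the summand exceeds $\epsilon/H$. The expected number of such summands is $O^*(\zeta/\epsilon)$, and each remaining summand can be charged to a distinct informative burst.

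Summing over states and phases, the expected number of bursts is $O^*(\zeta^{-2}+\zeta/\epsilon)=O^*(\epsilon^{-2/3})$. □

## 4. LOWER BOUND: THE LADDER PROBLEM

In this section, we build an MDP whose best action at one state is the sign of a rapidly oscillating function of a posterior mean. The agent cannot prevent that mean from moving. Ladders of choice states and averaging states appear in the work of Melekopoglou and Condon on policy iteration [14]. Iterated tent maps with amplitudes $4^{-i}$ appear in Yarotsky's approximation of the square function [15].

We subtract $1/2$ from all rewards, which does not affect losses. The parameters are integers $G,k,n$, with $n\ge4^k$ a power of four, and a probability $w>0$. Put

$$\Delta=\frac8{\sqrt n},\qquad r_i=\gamma^{i+1}4^{-i}\Delta,\qquad\eta=\frac\epsilon{2H^2}.$$

The MDP consists of $G$ copies of the $2k+7$ states in Table 2. Only $u_1,\dots,u_{k+1}$ offer a choice of action.

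**Table 2. One copy of the ladder problem**

| State | Reward | Transition |
|---|---|---|
| Wait | 0 | to $u_{k+1}$ with probability $w$; otherwise stay |
| $u_i$, $1\le i\le k+1$ | 0 | action 1 leads to $u_{i-1}$; action 2 leads to $v_{i-1}$ |
| $v_i$, $1\le i\le k$ | $r_i$ | to $u_{i-1}$ or $v_{i-1}$ with equal probability |
| $v_0$ | 0 | to $u_0$ with probability $\eta$; otherwise stay |
| $u_0$ | 0 | to Heads with probability $p$; otherwise to Tails |
| Heads, Tails | $+\frac12$, $-\frac12$ | to Rest |
| Rest | 0 | leave with probability $\eta$; otherwise stay |

The agent starts at Wait in the first copy. On leaving Rest, it moves to Wait in the next copy with probability $1/(256n)$, and otherwise to Wait in the same copy. It never leaves the last copy. Each copy has its own coin, whose bias $p$ has the prior $\mathrm{Beta}(n/2,n/2)$. All other rows are known.

A *round* is one passage from Wait through Rest. Whatever the agent does, each round contains exactly one toss. We number the rounds of each copy from zero. Let $\bar p_j$ be the posterior mean of its coin after $j$ tosses, and put

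$$y_j=\frac{\bar p_j-1/2}\Delta,\qquad x_j=2^{k-2}(1-y_j),\qquad\Gamma=\frac{\gamma^{k+2}4^{-k}\Delta}7.$$

At $u_{k+1}$ in round $j$, we call action 2 *wrong* if $\cos(2\pi x_j)\ge1/4$, and action 1 *wrong* if $\cos(2\pi x_j)\le-1/4$.

### 4.1 Results

First, we show that wrong actions are costly. Then, we show that they cannot be predicted far in advance.

**Lemma 4.** *If $\epsilon\le\Gamma/100$ and $|y_j|\le1$, a wrong action in round $j$ has gap at least $\Gamma$.*

*Proof.* First replace $\eta$ by zero. Then $v_0$ has value zero and $u_0$ has value $\gamma(\bar p_j-1/2)=r_0y_j$. Let $\rho_i$ be the value of $u_i$ minus that of $v_i$, divided by $r_i$. The maximum of two numbers exceeds their average by half their distance, so

$$\rho_0=y_j,\qquad\rho_i=\frac{\gamma r_{i-1}|\rho_{i-1}|/2-r_i}{r_i}=2|\rho_{i-1}|-1.$$

The triangle wave $\Lambda(x)=1-4\,\mathrm{dist}(x,\mathbb Z)$ satisfies $2|\Lambda(x)|-1=\Lambda(2x)$. Also, $y_j=\Lambda((1-y_j)/4)$. Hence $\rho_k=\Lambda(x_j)$, and the advantage of action 1 at $u_{k+1}$ is $\gamma r_k\Lambda(x_j)=7\Gamma\Lambda(x_j)$.

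When $|\cos(2\pi x_j)|\ge1/4$, the number $\Lambda(x_j)$ has the sign of the cosine and absolute value at least $0.16$. The wrong action therefore has gap at least $1.12\Gamma$. By the coupling in Lemma 1, restoring $\eta$ changes each action value by at most $\eta H^2=\epsilon/2$. □

**Lemma 5.** *Let $2n\le m$, $\ell=2^{14}n/4^k$ and $\ell\le j<n$. Given a bias $p\in[1/4,3/4]$ and the first $j-\ell$ tosses, each of the two actions is wrong in round $j$ with probability at least $0.16$.*

*Proof.* Under this conditioning, $x_j$ equals a constant minus $\beta Y$, where $Y\sim\mathrm{Bin}(\ell,p)$ and

$$\beta=\frac{2^k\sqrt n}{32(n+j)}\in\Big[\frac{2^k}{64\sqrt n},\frac1{32}\Big].$$

Thus $\ell\beta^2\ge4$. For $d\in\{1,2\}$,

$$\big|Ee^{2\pi\mathrm i\,dx_j}\big|=\big(1-4p(1-p)\sin^2(\pi d\beta)\big)^{\ell/2}\le(1-3\beta^2)^{\ell/2}\le e^{-6}.$$

For every angle $\varphi$ and either choice of sign,

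$$\mathbf 1\big[\pm\cos\varphi\ge\tfrac14\big]\ge\tfrac23\big(\pm\cos\varphi-\tfrac14\big)(\pm\cos\varphi+1)=\tfrac16\pm\tfrac12\cos\varphi+\tfrac13\cos2\varphi.$$

Taking expectations at $\varphi=2\pi x_j$ gives at least $\frac16-\frac56e^{-6}>0.16$. □

**Theorem 3.** *Let $c\ge G\ge1$ be integers, and let $k$ be the least integer with $4^k\ge2^{21}c/G$. Put*

$$X=\frac{\gamma^{k+3}}{100\cdot4^k\,\epsilon},$$

*and suppose that $4^k\le\min\{X^2,m/2\}$. There is a ladder problem with $G(2k+7)$ states in which every agent, with probability greater than $1/25$, makes more than $c$ updates or more than*

$$N=\frac{GX\min\{X,\sqrt m\}}{75}$$

*mistakes.*

*Proof.* Let $n$ be the largest power of four not exceeding $\min\{X^2,m/2\}$, and let $w=\sqrt n/X\le1$. Then $\gamma w\Gamma\ge100\epsilon$, so Lemma 4 applies. Also, $\ell=2^{14}n/4^k$ is an integer with $\ell\le Gn/(128c)\le n/128$.

Call rounds $\ell,\dots,n-1$ of each copy *counted*. There are $M=G(n-\ell)\ge\frac{127}{128}Gn$ of them, although some may not take place. A *blunder* is a counted round that takes place, has $|y_j|\le1$, and contains a wrong action.

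We consider only the period up to the end of the last counted round. Suppose, for a contradiction, that with probability at least $24/25$ this period contains at most $c$ updates and at most $N$ times with $L_t>2\epsilon$.

*Few updates force many blunders.* Draw the bias and the first $n$ tosses of each coin in advance. Since $2n\le m$, this agrees with the belief process.

Fix a counted round $j$ of some copy. Consider the policy in use at $u_{k+1}$ in round $j-\ell$, or any fixed policy if that round does not take place. Given $p$ and the first $j-\ell$ tosses, this policy is independent of the next $\ell$ tosses. By Chebyshev's inequality, $p\notin[1/4,3/4]$ has probability at most $4/n$. By Lemma 5, the probability that this policy assigns to a wrong action of round $j$ has expectation at least $0.16(1-4/n)\ge0.159$.

Round $j$ fails to take place with probability at most $1/256$. Since $\mathrm{Var}(\bar p_j)\le1/(4n)$, the event $|y_j|>1$ also has probability at most $1/256$. Let $\mathcal U_j$ be the event that both rounds take place and an update occurs after the first of their two visits to $u_{k+1}$, up to and including the second. Then

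$$\Pr(\text{round }j\text{ is a blunder})\ge0.15-\Pr(\mathcal U_j).$$

Each update belongs to at most $\ell$ of these events. Their probabilities, over all copies, therefore sum to at most $c\ell+M/25\le0.05M$. The expected number of blunders is at least $0.1M$.

*Many blunders force many mistakes.* For a time $t$ spent at Wait in a counted round, let $\phi_t$ be the probability of a blunder in this round, given the history and an immediate move to $u_{k+1}$. By (2) and Lemma 4,

$$L_t\ge\gamma w\phi_t\Gamma\ge100\,\epsilon\,\phi_t.$$

Call $t$ *bad* if $\phi_t>1/50$, so that every bad time has $L_t>2\epsilon$. Attribute each blunder to the last time at Wait in its round. There are three cases.

- Times that are not bad receive at most $M/50$ blunders in expectation, since there are at most $M$ moves to $u_{k+1}$ in counted rounds.
- The first $\lfloor N\rfloor$ bad times receive at most $wN$ blunders in expectation.
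- Further bad times exist with probability at most $1/25$, and so receive at most $M/25$ blunders in expectation.

Consequently, $0.1M\le0.06M+wN$. Using $\sqrt n\ge\min\{X,\sqrt m\}/(2\sqrt2)$, we obtain

$$N\ge\frac{Gn}{26w}=\frac{GX\sqrt n}{26}\ge\frac{GX\min\{X,\sqrt m\}}{74},$$

which contradicts the definition of $N$. □

### 4.2 Consequences

**The update budget of POT.** Take $c=128G$. Then $k=14$ and $|S||A|=70G\le c$. For every fixed $\gamma$ and all small $\epsilon$, an agent with at most $|S||A|$ updates makes, with probability greater than $1/25$,

$$\Omega\big(|S||A|\,\epsilon^{-3/2}\big)\text{ mistakes if }m\ge1/\epsilon,\qquad\Omega\big(|S||A|\,\epsilon^{-2}\big)\text{ mistakes if }m=\infty.$$

**The whole trade-off.** Take $\gamma=1-1/(k+3)$, so that $\gamma^{k+3}\ge1/4$ and $X=\Theta(G/(c\epsilon))$. Theorem 3 then gives

$$\Omega\left(\min\Big\{\frac{G^3}{c^2\epsilon^2},\frac{G^2\sqrt m}{c\,\epsilon}\Big\}\right)$$

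mistakes whenever $c/G$ is at most a small constant times $\min\{\epsilon^{-2/3},m\}$. For $G=1$, both $|S|$ and $H$ are $O(\ln(1/\epsilon))$, so the factors hidden by $O^*$ are polylogarithmic on these problems. The bound therefore matches Theorem 1 in the first two rows of Table 1. It also shows that an agent without mistakes needs $\Omega(\epsilon^{-2/3})$ expected updates, which matches Theorem 2.

If $\gamma$ is held fixed instead, $X$ is smaller by a factor of order $(c/G)^{\log_4(1/\gamma)}$. For $\gamma=0.95$, the value used in [3], this exponent is about $0.037$.

**The PUB benchmark.** When $\eta=0$, the value of Wait does not depend on how beliefs are updated, because at most one toss ever occurs. For our $\eta$, both $V^*$ and the infinite-horizon PUB value are within $\epsilon/2$ of that value. The proof finds times with $L_t>2\epsilon$, so these are also mistakes against the PUB benchmark.

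**Finite prior counts.** Known rows are only a convenience. The period used in the proof has an expected length that is bounded independently of the agent. A Dirichlet row with the same mean and count $n'$ moves by at most $t/n'$ in $t$ steps. Over any fixed time span, the law of the trajectory and the losses therefore converge as $n'\to\infty$, uniformly over agents. The margin between $2\epsilon$ and $\epsilon$ then gives Theorem 3 with all counts finite, and with $1/26$ in place of $1/25$.

## 5. CONCLUSION

In this paper, we related the sample complexity of near-Bayesian exploration to the number of policy updates. Up to the factors hidden by $O^*$, an agent with $c\le\epsilon^{-1/2}$ updates can achieve $(c\epsilon)^{-2}$ mistakes and no fewer. The rate becomes $\epsilon^{-3/2}/c$ when beliefs are frozen at the count used for POT and treated as exact. Thus, unlike in regret minimization, rare updates have a polynomial price.

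Several questions remain open. For $m=\infty$ and $\epsilon^{-1/2}\ll c\ll\epsilon^{-2/3}$, our lower bound is $(c\epsilon)^{-2}$, but our upper bound is only $\epsilon^{-1}$. We have not determined the optimal dependence on $|S|$, $|A|$ and $H$, nor the exact exponent of $c$ at a fixed discount factor. Finally, our hard priors depend on $\epsilon$ and $c$, and a fixed prior may allow a better trade-off.
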